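# How Much Confounding Does It Take to Overturn an Arrow? Tail Completeness under a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge X ∘→ Y in a partial ancestral graph (PAG) is X → Y in every member of the equivalence class that has the fewest bi-directed edges. By the tail completeness theorem of Zhang (2007), it is X ↔ Y in some other member. We ask how much more confounding that member must contain, and we give exact formulas for two measures. For arbitrary maximal ancestral graphs, the number of extra bi-directed edges is a constrained minimum cut. The tails common to all members with at most k extra edges can be found in time 2^k n^{O(1)}, where n is the number of observed variables. For classes that contain a DAG, the number of latent variables is determined by the widths of certain partial orders, and complete orientation takes polynomial time for any fixed number of latents. A single circle can require about n²/4 extra edges, or n − 2 latent variables, and never more. Both quantities are NP-hard to compute.

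## 1 INTRODUCTION

Two completeness theorems describe what conditional independence says about causal direction. Meek (1995) finds all orientations that are forced when there are no latent variables. Zhang (2007, 2008), building on Ali et al. (2005), finds those that are forced when there may be any number. Zhang (2007) also shows that each ∘→ edge of a PAG is directed in the most parsimonious members of the class (Lemma 4) and bi-directed in some other member (Lemma 5). That member is reached by a sequence of mark changes (Zhang and Spirtes 2005), each of which adds a bi-directed edge. In this paper we determine how much confounding is unavoidable. The answer gives a scale of completeness theorems between those of Meek and Zhang, and a measure of how robust each arrow is.

Later work on restricted equivalence classes concerns knowledge of particular marks (Wang et al. 2023, 2024; Venkateswaran and Perković 2024). Wang and Zhou (2026) show that complete orientation from such knowledge is NP-hard, and give a search that is exponential in the number of circles at the vertices concerned. A budget constrains the whole graph without naming any mark, and our algorithms are exponential only in the budget. Textor et al. (2015) show that it is NP-hard to minimize the number of latents that explain a pattern of marginal independences. Our problem is hard even when the independences need no latents at all.

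Section 2 states the question, and Section 3 collects tools. Section 4 contains the main theorem and its proof. Section 5 discusses its scope.

## 2 BACKGROUND

Suppose that a treatment X acts on an outcome Y directly and through m ≥ 2 parallel mediators:

$$X\to Y,\qquad X\to t_i\to Y\quad(i=1,\dots,m).\tag{1}$$

Every equivalent DAG contains X → Y. The PAG shows X ∘→ Y, whatever the value of m. We shall see that any model with the same independences in which X does not cause Y needs at least m latent variables. The PAG does not distinguish this circle from one that a single confounder would explain.

### 2.1 ANCESTRAL GRAPHS

We use the terminology of Zhang (2007). A graph with edges →, ↔ and — is **ancestral** if no edge is into a vertex that is an ancestor of the other endpoint, and no edge is into an endpoint of an undirected edge. A **collider path** is a path whose interior vertices are all colliders. It is **inducing** if each of them is an ancestor of an endpoint. A **maximal ancestral graph** (MAG) is an ancestral graph with no inducing path between non-adjacent vertices (Richardson and Spirtes 2002).

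A path ⟨θ, …, α, β, γ⟩ with at least three edges is **discriminating** for β if θ and γ are not adjacent and each vertex between θ and β is a collider and a parent of γ.

**Proposition 1** (Spirtes and Richardson 1996). *Two MAGs are Markov equivalent if and only if they agree on adjacencies, on unshielded colliders, and on whether β is a collider on any path that is discriminating for β in both.*

Fix a MAG G on a set V of n vertices, and let [G] be its equivalence class. The PAG P shows the marks that are **invariant**, that is, shared by all members, and has circles elsewhere. We take P as the input. It can be computed from G in polynomial time (Zhang 2008). The symbol ∗ stands for any mark. A path is **potentially directed** (p.d.) if no edge on it has an arrowhead at its earlier end or a tail at its later end.

**Proposition 2** (Zhang 2007, Lemmas 2–4; Zhang 2008). *The following hold in P.*

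- **Z1** *If u ∗→ v ∘–∗ w, then u ∗→ w.*
- **Z2** *If u –∘ v, then no edge is into u or v.*
- **Z3** *If u –∘ v ∘–∘ w, then u –∘ w.*
- **Z4** *The ∘–∘ edges form a chordal graph. Orienting them as a DAG without unshielded colliders, and replacing every ∘→ and –∘ by →, gives a member of [G].*

A **bucket** is a connected component of the graph of ∘–∘ edges. By Z1 and Z3, an edge u ∗→ v or u –∘ v *propagates* from v to every vertex of its bucket. Let U be the set of endpoints of undirected edges of P. All marks at these vertices are tails. It follows that every edge inside a bucket is ∘–∘. We write N(v) for the set of w such that the edge between v and w has a circle at v.

A graph is chordal if and only if it has an order in which the earlier neighbors of each vertex form a clique. Such an order can start with any clique, listed in any way (Tarjan and Yannakakis 1984).

Finally, let 𝒟 be a DAG on V and some latent variables, with no selection variables. An inducing path of 𝒟 is a path whose observed interior vertices are colliders and whose colliders are ancestors of an endpoint. If such a path is out of one endpoint, that endpoint is an ancestor of the other. The MAG of 𝒟 joins the observed pairs that have an inducing path. It has the same separations and ancestor relations on V as 𝒟 (Richardson and Spirtes 2002). We may assume that latents have no parents, without changing the MAG or increasing their number (Evans 2016).

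### 2.2 TWO MEASURES OF CONFOUNDING

Fix distinct vertices X and Y. Call a member of [G] a **countermodel** if in it X is neither an ancestor of Y nor an endpoint of an undirected edge. When X and Y are adjacent, this says that their edge is into X.

**Definition 1 (price).** *The **excess** of a member of [G] is the number of its bi-directed edges that are not bi-directed in P. Let b(X,Y) be the least excess of a countermodel. If [G] contains a DAG, let h(X,Y) be the least number of latents in a DAG without selection variables whose MAG is a countermodel. An empty minimum is ∞.*

The mark at X on an edge between X and Y is a tail in all members of excess at most k exactly when b(X,Y) > k. It is a tail in all models with at most ℓ latents exactly when h(X,Y) > ℓ. Thus deciding these inequalities gives sound and complete tail orientation under a budget.

## 3 ORDERS AND LOCAL ORIENTATIONS

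The feasible sets defined below are an order-based form of the valid local transformations of Wang et al. (2023), and Lemma 4(b) is related to the closure procedure of Wang et al. (2024). We also borrow minimal collider paths from Zhao et al. (2005) and vertex elimination from Dor and Tarsi (1992). We give full proofs because we have to account for every bi-directed edge.

**Lemma 1.** *Let M be an ancestral graph obtained from a MAG H by making some directed edges bi-directed. Suppose that every collider path of M with non-adjacent endpoints has a subsequence, with the same endpoints, that is a collider path of H. Then M is a MAG equivalent to H.*

*Proof.* Ancestors in M are ancestors in H. So an inducing path of M between non-adjacent vertices would give one in H, and M is maximal. The two graphs clearly have the same unshielded colliders.

Let ⟨θ, …, α, β, γ⟩ be discriminating in both. If β is a collider in H, it is one in M. If β is a collider in M, take a subsequence that is a collider path of H. Its last interior vertex is not a parent of γ, so it is β. Hence the edge between β and γ is into β in H. Since α → γ, this excludes β → α, and β is a collider in H. Proposition 1 applies. □

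**Definition 2 (admissible order).** *A linear order σ of V that begins with U is **admissible** if*

- **A1** *u precedes v whenever u → v or u –∘ v is in P; and*
- **A2** *for each v, the members of N(v) that precede v form a clique.*

*The graph M_σ is obtained from P by making each circle a tail if it is at the earlier end of its edge, and an arrowhead otherwise. The graph H_σ is the same, except that every ∘→ edge becomes →.*

Every directed edge of M_σ points forward in σ.

**Lemma 2.** *(a) If σ is admissible, then H_σ and M_σ belong to [G].*

*(b) Let M ∈ [G], and let U′ be the set of endpoints of its undirected edges. Any topological order of M on V∖U′ is the final segment of an admissible order.*

*Proof.* (a) By A2 and Z4, H_σ ∈ [G]. The graph M_σ arises from H_σ by making some directed edges bi-directed, and it has no arrowhead at U. Suppose that u ↔ v is in M_σ and u is an ancestor of v. Then u precedes v, so the arrowhead at u is invariant. But u is also an ancestor of v in H_σ, which is impossible. So M_σ is ancestral.

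Let π = ⟨x₀, …, x_m⟩ be a collider path of M_σ with non-adjacent endpoints, such that no proper subsequence with these endpoints is a collider path. Then every chord of π has a tail at an interior vertex of π. By Lemma 1, it suffices to show that the arrowheads on π at interior vertices are invariant.

Suppose not, and let v = x_i be the σ-first interior vertex with a non-invariant arrowhead on π. Say that this arrowhead is on the edge to y = x_{i+1}, so y precedes v. If the other arrowhead at v is invariant, Z1 gives x_{i−1} ∗→ y. Otherwise x_{i−1} and y are adjacent by A2, and their roles are symmetric. In both cases the chord condition lets us assume that x_{i−1} is interior and is a parent of y.

Take the largest j < i − 1 such that x_j is not an interior parent of y. Since x_j ∗→ x_{j+1} → y, an edge between x_j and y would be into y. The chord condition would then make x_j an interior parent of y. So x_j and y are not adjacent.

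For j < t < i, the vertex x_t precedes y and hence v. So both of its arrowheads on π are invariant. The unshielded triple ⟨x_j, x_{j+1}, y⟩ shows that x_{j+1} → y in every member. Inductively, for t = j + 2, …, i, the path ⟨x_j, …, x_t, y⟩ is discriminating in every member. As in Lemma 1, x_t is a collider on it exactly when its edge to y is into x_t. So that mark is invariant by Proposition 1, and for t < i the edge is x_t → y in every member. The case t = i contradicts the choice of v.

(b) Let H be a member given by Z4. List U′ in a topological order of H that begins with U, and append the given order.

Consider an edge u → v or u –∘ v of P. If v ∉ U′, it is u → v in M. If v ∈ U′, it is undirected in M, so u ∈ U′, and it is u → v in H. This proves A1.

The edges joining v to earlier members of N(v) are all into v, in H if v ∈ U′ and in M otherwise. Unshielded colliders are invariant, so A2 holds. □

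If X ∈ U, there is no countermodel. From now on we assume that X ∉ U.

**Definition 3 (feasible set).** *Let σ be an admissible order in which Y precedes X, and let W consist of the members of N(X) that precede X. We call W **feasible**, σ a **witness** for W, and H_σ a **base** of W. Let R(W) be the set of vertices reachable from X by p.d. paths that avoid W, and put*

$$\mathrm{Cut}(W)=\{\,d\circ\!\!\to w \text{ in } P:\ d\in R(W),\ w\in W\,\}.$$

*The vertices d that occur here form the set T(W) of **sources**. The vertices w form the set Q(W) of **heads**.*

**Lemma 3.** *Let σ be a witness for W, and write R = R(W) and H = H_σ.*

*(a) R is the set of descendants of X in M_σ. The edges of H directed out of R are exactly those of Cut(W). The heads are exactly the w ∈ W with X ∘→ w.*

*(b) Let τ list V∖R, beginning with U, and then R, each in a topological order of H. Then τ is a witness for W, and M_τ is obtained from H by making exactly the edges of Cut(W) bi-directed.*

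*Proof.* (a) Let D be the set of descendants of X in M_σ. It is disjoint from U and from W, and D ⊆ R. We claim:

(†) If d ∈ D is adjacent to e ∉ D, and their edge is not into d in P, then e ∈ W.

Use induction on the position of d in σ. The edge is into d in M_σ, so it has a circle at d in P, and e precedes d. This settles the case d = X. Otherwise d has a parent p ∈ D in M_σ. The collider p → d ←∗ e is not invariant, so p and e are adjacent. Suppose that e ∗→ p is in P. If p has a circle toward d, then Z1 gives e ∗→ d in P. If p has a tail toward d, then ancestrality gives the same in every member. Both are impossible, so the induction hypothesis applies to p and e.

By (†), R = D. An edge of H directed out of R ends in W and is not directed in M_σ, so it is in Cut(W). The converse is clear.

Let d ∘→ w be a cut edge. Then w –∘ X is excluded by Z2. If X ∘–∘ w, then Z1 gives d ∗→ X, although d is a descendant of X. So X ∘→ w. Conversely, X ∘→ w with w ∈ W is itself a cut edge.

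(b) The only directed edges of H that point backward in τ are the cut edges, and they point backward in σ too. So A1 holds. Also, any member of N(v) that precedes v in τ does so in σ, which gives A2. The vertex X is first in R, the vertex Y is outside R, and N(X)∖R = W by (†). The claims follow. □

For d ∈ R(W)∖{X}, choose a shortest p.d. path from X to d that avoids W. Call its second vertex the **gate** g_W(d).

**Lemma 4.** *(a) If W and W′ are feasible and d ∈ R(W)∖R(W′), then g_W(d) ∈ W′∖W.*

*(b) If S ⊆ N(X) has a feasible superset, it has a least one. In polynomial time we can find this set and a witness, or find that none exists.*

*(c) Let W be feasible, and let Z be a set of ∘–∘ neighbors of X such that W ∪ Z is a clique. Then W ∪ Z is feasible.*

*Proof.* (a) Let x be the first vertex of the chosen path outside R(W′). Then x ∈ W′∖W, so x ∈ N(X). The edge is not x –∘ X, because by A1 such an x lies in every feasible set. So the edge is p.d. from X to x. As the path is shortest, x is the gate.

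(b) Call v ∈ B *terminal in B* if v ∉ U, no w ∈ B has v → w or v –∘ w, and N(v) ∩ B is a clique. This property passes to subsets of B that contain v. An order beginning with U is admissible exactly when every other vertex is terminal in the initial segment that it ends.

Starting with B = V, delete terminal vertices outside S ∪ {X,Y} for as long as possible. Suppose that σ is a witness for some W′ ⊇ S. The σ-last vertex of the final set B is terminal and was not deleted, so it is X. Hence X is terminal in B, and N(X) ∩ B ⊆ W′.

Conversely, suppose that X is terminal in B. List B∖{X} as in any admissible order, then X, then the deleted vertices in reverse. This is a witness for N(X) ∩ B.

(c) Let H be a base of W, and let S be the part of the bucket of X that lies in R = R(W). No edge of H goes from R∖S into S, since it would propagate to an edge into X from one of its descendants. So in Lemma 3(b) we may list S first within R.

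Let s ∈ S. By (†), the earlier members of N(s) lie in W ∪ S. Conversely, every earlier neighbor w ∈ W ∪ S of s is in N(s). This is clear if w is in the bucket. Otherwise a tail at s would violate A1, and an arrowhead at s would propagate to X, contradicting w ∈ N(X).

By A2, the skeleton on W ∪ S is therefore chordal. Reorder S so that Z∖W comes first, X comes next, and earlier neighbors in W ∪ S still form cliques. Only ∘–∘ edges inside S change direction. The new order is a witness for W ∪ Z. □

## 4 TAIL COMPLETENESS UNDER A BUDGET

Counting latents takes one more definition. In a DAG H, put fa(v) = {v} ∪ pa(v), and write u ≼ v if fa(u) ⊆ fa(v). This is a partial order, and u ≺ v holds exactly when fa(u) ⊆ pa(v). The **width** of a set is the size of its largest antichain.

**Definition 4 (levels).** *Suppose that [G] contains a DAG, and let W be feasible with base H. By Lemma 7 below, the heads form a chain q₁ ≺ ⋯ ≺ q_r. The **level** K_i consists of the v ∈ T(W) ∪ Q(W) for which q_i is the least head with v ≺ q_i. Put*

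$$\lambda(W)=1+\sum_{i=1}^{r}\bigl(\mathrm{width}(K_i)-1\bigr),$$

*or λ(W) = 0 if the cut is empty.*

We shall show that λ(W) does not depend on the base.

**Main Theorem.** *In the following, minima range over feasible sets.*

1. *For every MAG G, b(X,Y) = min |Cut(W)|. Whether b(X,Y) ≤ k can be decided in time 2^k n^{O(1)}.*
2. *If [G] contains a DAG, then h(X,Y) = min λ(W). Whether h(X,Y) ≤ ℓ can be decided in time n^{ℓ+O(1)}.*
3. *For n ≥ 3, the largest finite value of h is exactly n − 2. For n ≥ 7, the largest finite value of b lies between ⌊(n−4)²/4⌋ and ⌊n²/4⌋. Both lower bounds are attained on ∘→ edges in classes that contain a DAG.*
4. *With the budget part of the input, both problems are NP-complete, even for a ∘→ edge in a class that contains a DAG. Under the exponential time hypothesis, the time in part 1 cannot be improved to 2^{o(k)} n^{O(1)}.*

### 4.1 BI-DIRECTED EDGES

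**Lemma 5.** *For every countermodel M there is a feasible W with a base H such that every edge of Cut(W) is bi-directed in M and every directed edge of M is in H. Consequently b(X,Y) = min |Cut(W)|.*

*Proof.* By Lemma 2(b), there is an admissible σ in which Y precedes X and all directed edges of M point forward. These edges are then in H_σ. Let W be the set that σ witnesses. Its cut edges point backward and have invariant arrowheads, so they are bi-directed in M. Conversely, for any feasible W, Lemmas 2(a) and 3(b) give a countermodel M_τ of excess |Cut(W)|. □

There may be exponentially many feasible sets. The following bounded search uses the fact that a cut edge can be avoided only by putting its gate into W. If the gate is a ∘–∘ neighbor of X, this adds no edge at X to the cut, and we deal with all such neighbors at once. Any other gate costs one edge.

For each maximal clique Z of the bucket of X that contains X, run Search(∅). The argument F is a set of ∘→ edges.

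**Search(F)**

- **S1** Let W₀ be the least feasible superset of {q : the edge X ∘→ q is in F}. Fail if there is none. Add to F all edges X ∘→ q with q ∈ W₀. Fail if |F| > k.
- **S2** Let W consist of W₀ and all z ∈ Z∖{X} that are adjacent to every vertex of W₀∖{z}. Accept if |Cut(W)| ≤ k.
- **S3** Choose an edge d ∘→ w in Cut(W)∖F. Call Search on F with this edge added. If X ∘→ g_W(d) is in P, also call Search on F with that edge added instead.

**Lemma 6.** *Some call accepts if and only if b(X,Y) ≤ k. The total time is 2^k n^{O(1)}.*

*Proof.* The set W in S2 is feasible by Lemma 4(c), so acceptance is correct. In S3 we have d ≠ X, because the cut edges at X are in F. The gate is outside W, so both calls enlarge F. The depth is therefore at most k + 1. A chordal graph has at most n maximal cliques, and they can be listed in polynomial time. This gives the time bound.

Now let W′ be feasible with |Cut(W′)| ≤ k. Since W′ is a clique, we may choose Z to contain all the ∘–∘ neighbors of X in W′. Consider a call with F ⊆ Cut(W′), as holds initially. Then W₀ exists and W₀ ⊆ W′. So S1 preserves F ⊆ Cut(W′) and does not fail.

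The set W contains every ∘–∘ neighbor of X in W′, and every x with x –∘ X. Hence each x ∈ W′∖W satisfies X ∘→ x.

Suppose that S3 is reached. The head w is in W₀ ⊆ W′. If d ∈ R(W′), the edge added in the first call is in Cut(W′). Otherwise g_W(d) ∈ W′∖W by Lemma 4(a). Then the second call is made, and its added edge is in Cut(W′). So some branch never fails, and that branch accepts. □

### 4.2 LATENT VARIABLES

In this subsection [G] contains a DAG. Then P has only edges →, ∘→ and ∘–∘ (Zhang 2007, Section 4), and every base is a DAG.

**Lemma 7.** *Let H be a base of W. Then d ≺ q for every cut edge d ∘→ q, and the heads form a chain.*

*Proof.* Take M_τ from Lemma 3(b). For p ∈ pa(d), the triple ⟨p,d,q⟩ is a collider in M_τ but not in H. So p and q are adjacent, and p → q by acyclicity.

Any two heads are adjacent, say q → q′. Suppose that some p ∈ pa(q) is not adjacent to q′. Then ⟨p,q,X,q′⟩ is discriminating in both graphs, and X is a collider on it only in M_τ. This is impossible, so q ≺ q′. □

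**Definition 5 (covering tree).** *Let W have a nonempty cut and a base H. A **covering tree** for (W,H) is a rooted tree on a subset of V containing T(W) ∪ Q(W), such that u ≺ v whenever u is below v, and d is below q for every cut edge d ∘→ q.*

The root is at the top, and "below" is strict. We call the path from X to the root the **spine**. It contains all heads. We use one elementary fact: if consecutive terms of a sequence of nodes are comparable in a rooted tree, then some term is above all the other nodes in the sequence.

**Lemma 8.** *(a) If the cut is nonempty, (W,H) has a covering tree with λ(W) leaves, where λ is computed in H.*

*(b) If there is a covering tree with ℓ leaves, then h(X,Y) ≤ ℓ.*

*(c) If h(X,Y) ≤ ℓ, then some feasible set has an empty cut or, for some base, a covering tree with at most ℓ leaves.*

*Proof.* (a) By Dilworth's (1950) theorem, K_i splits into width(K_i) chains. Link each chain upward, and attach its top to q_i. For i > 1, the head q_{i−1} is minimal in K_i, so it is the bottom of a chain. It is not a leaf, because K_{i−1} is nonempty. All other chain bottoms are leaves. By Lemma 7, this is a covering tree.

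(b) Delete the cut edges from H. For each leaf, add a latent whose children are all the vertices on the path from that leaf to the root. The resulting DAG 𝒟 has the ancestor relations of M_τ on V. Vertices adjacent in H are joined in 𝒟 by an edge or by a common latent parent.

Conversely, consider an inducing path of 𝒟 between u and v. If it contains no latent, acyclicity makes it a single edge. Otherwise, list the vertices that are next to a latent on the path. Consecutive ones are comparable in the tree, so one of them, c, is above the rest. Each of u and v is on the list or is a parent of a vertex on it. Hence u, v ∈ fa(c). If c were interior, it would be an ancestor of one of its parents in H. So c is u or v, and these vertices are adjacent in H. The MAG of 𝒟 is therefore M_τ.

(c) Let 𝒟 have at most ℓ parentless latents, and let its MAG M be a countermodel. Take W and H from Lemma 5, and assume that the cut is nonempty. Let Γ be the undirected graph on V that joins vertices with a common latent parent.

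We claim that every set I that is connected in Γ has a ≼-greatest element. Let c be the last vertex of I in a topological order of H. Let u ≠ c belong to fa(v) for some v ∈ I. If u is not a parent of c, then the set S of all other predecessors of c separates u from c in H, and hence in 𝒟.

If u ∈ I, a Γ-path from u to c within I gives a walk in 𝒟 whose colliders are in S and whose non-colliders are latent. If u ∉ I, then u → v in H and v ≠ c. So v is not an ancestor of u in 𝒟, and 𝒟 has an inducing path from u into v. Its colliders precede c. Appending a Γ-path from v to c within I again gives such a walk. In either case u and c are d-connected given S. This contradiction proves the claim.

Build a tree on the component of X in Γ. Its root is the greatest element. Its subtrees are built recursively on the components that remain when the root is removed. Every edge of Γ in this component joins comparable nodes.

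A cut edge d ∘→ q is bi-directed in M. Its inducing path in 𝒟 is therefore into both ends, and it gives a Γ-path from d to q. Every head is thus connected to X, and every source to a head, so the tree contains them all. All vertices of the path from d to q are ancestors of q in H, so its top node is q. Hence we have a covering tree. Each leaf has a latent parent, and no two leaves share one. So there are at most ℓ leaves. □

The next lemma lets us compare a set that we can find with an optimal set that we cannot, even when their bases differ.

**Lemma 9.** *Let W ⊆ W′ be feasible, with bases H and H′. Suppose that Cut(W) is nonempty and T(W) ⊆ T(W′) ∪ W′. Then every covering tree for (W′,H′) has at least λ(W) leaves, where λ is computed in H.*

*Proof.* Primes refer to W′ and H′. By Z1, all vertices of a bucket C have the same set Π(C) of parents outside C, and this set is the same in every base. By A2, the parents of a vertex within its bucket form a clique.

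By Lemma 3(a), no ∘–∘ edge is directed out of R = R(W) in H. So if a head has a parent p in its own bucket, then p ∉ R. Since X → p by Z1, p is a head too. The same holds in H′.

*Wide levels.* Call i *wide* if width(K_i) ≥ 2. If q_i has parents in its bucket, they are lower heads. Then pa(q_i) ⊆ fa(q_{i−1}), and K_i = {q_{i−1}}. So for wide i, q_i has no parent in its bucket. Now q_i is also a head of W′. Following parents within its bucket in H′, we reach a head q′_i of W′ with

$$\mathrm{pa}'(q_i')=\mathrm{pa}(q_i).$$

*Choosing antichains.* For wide i, choose a largest antichain A_i of K_i that maximizes the sum of |fa(v)| over its members. Let v ∈ A_i lie in the bucket C, and put S = fa(v) ∩ C. We claim that S is a maximal clique of C ∩ pa(q_i).

Otherwise, let w be the topologically first vertex of C ∩ pa(q_i) that extends S. Then v → w. If v is a source, then w ∈ R. If not, then v = q_{i−1}. In that case X → w by Z1, and w is not a head because it lies between consecutive heads. So again w ∈ R.

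Thus w → q_i is a cut edge, and w ≺ q_i. The parents of w in C form a clique in C ∩ pa(q_i) that contains S. By the choice of w, this clique is S. Hence pa(w) = fa(v). Then w ∈ K_i, and replacing v by w gives an antichain with a larger sum. This proves the claim.

*Transferring them to H′.* We have S ⊆ T(W) ∪ W. Indeed, the members of S in R are parents of q_i, so they are sources. Those outside R are heads if v is a head, and they lie in W by the definition of R if v is a source. Hence S ⊆ T(W′) ∪ W′.

Let v′ be the last vertex of the clique S in H′. Suppose that v′ is neither a source nor a head of W′. Then it is a ∘–∘ neighbor of X in W′. Its parents in C are outside R(W′), so S ⊆ W′. But then S ∪ {X} is a larger clique in C ∩ pa(q_i), which is impossible.

So v′ is a source or a head of W′, and v′ → q′_i in H′. In either case v′ is below q′_i in the tree. Hence fa′(v′) ⊆ pa(q_i), and the maximality of S gives

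$$\mathrm{fa}'(v')=\Pi(C)\cup S=\mathrm{fa}(v).$$

*Counting leaves.* The nodes v′ for v ∈ A_i are therefore distinct and pairwise incomparable in the tree. At most one is on the spine. Discard it.

Let i < j be wide, and let v′ and w′ be retained nodes from A_i and A_j. Since fa(w) ⊄ pa(q_i), the node w′ is not below q′_i. It is not equal to or above q′_i either, because it is off the spine. So w′ is incomparable with v′.

No retained node is below X, since X is an ancestor in H′ of every source and head. Thus X and the retained nodes are pairwise incomparable. There are at least λ(W) of them, so there are at least that many leaves. □

Taking W′ = W and using Lemma 8(a) shows that λ(W) is independent of the base. If the cut is empty, the base is itself a countermodel with no latents. Lemmas 8 and 9 now give h(X,Y) = min λ(W).

**Lemma 10.** *Whether h(X,Y) ≤ ℓ can be decided in time n^{ℓ+O(1)}.*

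*Proof.* For each J ⊆ V with |J| ≤ ℓ, let J⁺ consist of J and the vertices outside N(X) that can be reached from J by one p.d. edge. Start with the least feasible set W. While some source d lies outside N(X) ∪ J⁺ ∪ {X}, replace W by the least feasible superset of W ∪ {g_W(d)}. Abandon J if a required set does not exist. At the end, accept if λ(W) ≤ ℓ.

Each step enlarges W, and widths can be computed by bipartite matching. So the time bound holds. Acceptance is correct by the formula for h.

Suppose that h(X,Y) ≤ ℓ, and take W′ from Lemma 8(c). If its cut is empty, the least feasible set has no heads and is accepted. Otherwise, on each leaf-to-root path of the covering tree, pick the lowest vertex of T(W′)∖N(X), if there is one. Let J be the set of these vertices. A node is a parent, in the base, of every node above it. Hence

$$T(W')\setminus N(X)\ \subseteq\ J^+\ \subseteq\ R(W').$$

For this J, the loop maintains W ⊆ W′. Indeed, a chosen d is not in T(W′), although it has a ∘→ edge into W ⊆ W′. So d ∉ R(W′), and Lemma 4(a) applies.

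When the loop ends, every source of W is in N(X) ∪ J⁺ ∪ {X} ⊆ R(W′) ∪ W′. Therefore T(W) ⊆ T(W′) ∪ W′. Either Cut(W) is empty, or Lemma 9 gives λ(W) ≤ ℓ. □

### 4.3 WORST CASES AND HARDNESS

For a MAG G without undirected edges and a set D of vertices, let G^D be the result of making every directed edge out of D bi-directed. It is ancestral, because its directed paths are directed paths of G and none of them leaves D.

**Lemma 11.** *Let G be a DAG. Suppose that every edge d → q out of D has d ≺ q, and that these vertices q form a chain. Then G^D ∈ [G].*

*Proof.* Take a collider path of G^D, between non-adjacent u and v, that contains a changed edge. Let q be the greatest endpoint of a changed edge on it. Each of u and v is an endpoint of a changed edge on the path, or a parent of such an endpoint. So u, v ∈ fa(q). As they are not adjacent, u → q ← v is in G. Apply Lemma 1. □

**Lemma 12.** *Part 3 of the Main Theorem holds.*

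*Proof.* We have |Cut(W)| ≤ |R(W)|·|W| ≤ ⌊n²/4⌋. The levels have |T(W)| + r − 1 elements in total, so λ(W) ≤ |T(W)| ≤ n − 1. In particular, h ≤ b.

If λ(W) = n − 1, there is one head, and all other vertices form an antichain of sources. But then X has no parents, and for n ≥ 3 it has a child t that is a source. So X ≺ t, a contradiction. Hence finite values of h are at most n − 2.

For the lower bound on h, take graph (1) with m = n − 2. The arrowheads at Y are invariant. On the edges from the t_i this follows from unshielded colliders. On the edge from X it follows because Y → X would force Y → X → t_i ∗→ Y for some i. Each edge X → t_i can be reversed, and Lemma 11 applies with D = V∖{Y}. So P has edges X ∘–∘ t_i, t_i ∘→ Y and X ∘→ Y.

A feasible set is therefore {Y} or some {Y,t_i}. Its one level contains the antichain {t₁, …, t_m} in the first case, and {X} ∪ {t_j : j ≠ i} in the second. So h(X,Y) = n − 2. For n = 3, use X → Y ← t.

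For the lower bound on b, take p, r ≥ 1, put Y = q_r, and let G have the following edges:

- a₁ → X ← a₂, and X → t_i for 1 ≤ i ≤ p;
- an edge from each of a₁, a₂, X, t₁, …, t_p to each of q₁, …, q_r;
- q_i → q_j for i < j;
- q_i → e for i < r, and e → f → Y.

Put D = {X, t₁, …, t_p}. By Lemma 11, G^D is a countermodel of excess (p+1)r.

Unshielded triples show that every member has X → t_i and t_i ∗→ q_j, and hence X ∗→ q_j. They also show that it has q_i → e → f → Y for i < r. So in a countermodel all (p+1)r edges between D and the q_j are bi-directed. Since (p+1) + r = n − 4, balancing the two factors gives the bound. □

**Lemma 13.** *Part 4 of the Main Theorem holds.*

*Proof.* A witness order is a polynomial-time certificate for either problem. For hardness we reduce from vertex cover. Let the input graph have ν ≥ 2 vertices, edges e₁, …, e_m with m ≥ 1, and cover number κ.

*First reduction.* For each e_j, create a layer of two non-adjacent vertices u_{j,a}, one for each a ∈ e_j. Add edges from X to all of these vertices, and from every layer to every later layer. For each input vertex a, create s = (m+1)² + 1 *copies* of a, each with parents {u_{j,a} : a ∈ e_j}. Finally, let Y be a child of every other vertex. Call this DAG G.

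In a countermodel, X is a non-collider between the two vertices of each layer. So X is a parent of some u_{j,a} for each j, and the vertices a that occur form a cover. Unshielded non-colliders make their copies descendants of X. Each such copy z forms an unshielded collider z ∗→ Y ←∗ X, so z ↔ Y. In a DAG with latents that has this MAG, each of these copies has a latent parent. No two share one, because they are not adjacent. Hence h(X,Y) ≥ sκ.

Conversely, take a minimum cover, and choose in each layer one u_{j,a} with a in the cover. Let D consist of X, the chosen vertices, and the copies that are their children. The unchosen layer vertices and Y form a chain, and every edge d → q out of D has d ≺ q. By Lemma 11, G^D is a countermodel. In particular X ∘→ Y is in P, and

$$s\kappa\ \le\ h(X,Y)\ \le\ b(X,Y)\ \le\ s\kappa+(m+1)^2\ <\ s(\kappa+1).$$

This proves that both problems are NP-hard.

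*Second reduction.* For each input vertex a, create X → a, p_a → a and a → z_a. Put a ↔ a′ whenever a and a′ are not adjacent in the input. Let Y be a child of every other vertex.

This graph G is ancestral. An inducing path between non-adjacent vertices could not contain Y, and hence could not contain any z_a. Its interior vertices would be input vertices, which have no other proper descendants. So G is a MAG. Its bi-directed edges are invariant, as are all arrowheads at Y and at the input vertices, because each arrowhead belongs to an unshielded collider.

A countermodel has X ↔ Y. For each a, it has either X ↔ a, or else X → a → z_a together with a ↔ Y and z_a ↔ Y. The vertices of the first kind are pairwise adjacent in G, so they are independent in the input. Hence b(X,Y) ≥ 1 + ν + κ.

For the converse, let D consist of X and all a and z_a with a in a minimum cover. Consider a collider path of G^D between non-adjacent u and v. If it contains Y, it has the subsequence u → Y ← v in G. If it avoids Y and has X in its interior, then the two neighbors of X on it are spouses in G, and deleting X gives a collider path of G. Otherwise it is already a collider path of G. By Lemma 1, b(X,Y) = 1 + ν + κ.

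This value is at most 2ν + 1. So an algorithm with running time 2^{o(k)} n^{O(1)} would solve vertex cover in time 2^{o(ν)}. That contradicts the exponential time hypothesis (Impagliazzo et al. 2001). □

Lemmas 5 and 6 give part 1 of the Main Theorem, Lemmas 7–10 give part 2, and Lemmas 12 and 13 give the rest.

## 5 CONCLUSION

We have determined how much confounding is needed to deny that X causes Y while keeping the observed independences. The proofs are constructive, so the algorithms can also return a countermodel within the budget. A circle in the output of the FCI algorithm can therefore be reported together with its cheapest alternative explanation.

The result also shows how much tail completeness depends on allowing many latents. For classes on n ≥ 3 variables that contain a DAG, Zhang's rules are tail complete for models with at most ℓ latents if and only if ℓ ≥ n − 2. Below that threshold they can miss arrows, and Lemma 10 finds all of these.

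The results on b allow selection bias and invariant bi-directed edges. Those on h assume that the class contains a DAG and that there is no selection. We have not determined the number of latents for other classes, or whether the exponent of n in part 2 can be made independent of ℓ.
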